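\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\pre}[1]{\textup{1-}\ensuremath{#1}\textup{WL}}

\title{Weisfeiler and Leman Shake Hands:\\
A Short Proof of the Infinite Pre-Coloring Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weisfeiler--Leman (WL) test can tell more graphs apart when it starts from an
informative vertex coloring. Feldman et al.\ showed that this gain never runs out:
for every $k\ge2$, starting from the diagonal colors of $(k+1)$-WL is strictly
better than starting from those of $k$-WL. Their proof reduces the claim to the
strictness of the $k$-WL hierarchy, which it cites. We give a direct proof that
needs neither the reduction nor the cited theorem. We place the
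Cai--F\"urer--Immerman graphs of a complete graph inside one larger graph, and show
by a single induction that a $k$-tuple has the same color in each of them that
contains it. The handshake lemma then gives the separation. No pebble games,
counting logic or treewidth are used.
\end{abstract}

\section{Introduction}

Message passing graph neural networks are a standard tool for learning on graphs,
and their ability to tell graphs apart is bounded by that of the 1-WL test
\cite{morris,xu}. The bound is easiest to see on regular graphs. If two regular
graphs have the same order and degree, and all their vertices start with one color,
then no iteration ever splits that color. Two disjoint triangles and a hexagon form
the usual example.

Feldman et al.\ \cite{feldman} studied a remedy that leaves the network unchanged:
compute an equivariant vertex coloring first, and let message passing start from
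it. Their main theorem \cite[Theorem~3]{feldman} says that the diagonal colorings
of $k$-WL, for $k=2,3,\dots$, yield tests of strictly increasing power. To prove
it, they show that the diagonal histogram determines the histogram of all
$k$-tuples, and that 1-WL cannot refine the diagonal coloring. The separating
graphs then come from the theorem of Cai, F\"urer and Immerman (CFI) \cite{cfi},
which contains most of the difficulty.

We show that the triangles-and-hexagon argument works at every level. For each $k$
there are two regular graphs of the same order and degree on which the diagonal
coloring of $k$-WL is constant, although only one of them has a $(k+1)$-clique. The
graphs are known: they are CFI graphs in the form used by Roberson \cite{roberson}.
The simplification lies in their analysis.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the theorem of Feldman et al.\ for all $k\ge2$ from the definitions.
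Neither of their two intermediate claims mentioned above is needed.
\item We replace the pebble game analysis of the separating graphs with one short
induction, which compares a tuple with \emph{itself} in another graph.
\item We use the case $k=2$ to prove their theorem on spectral pre-coloring without
numerical computation.
\end{itemize}

\section{Preliminaries}

\paragraph{Graphs and colorings.}
Graphs are finite, simple and undirected, and $\ms{\cdot}$ denotes a multiset. A
\emph{coloring} $R$ gives a label $R(G,v)$ to each vertex $v$ of each graph $G$.
Its \emph{histogram} on $G$ is $\ms{R(G,v):v\in V(G)}$. A coloring $R'$
\emph{refines} $R$ if $R=g\circ R'$ for a function $g$ that does not depend on the
graph. Functions act on multisets elementwise.

\paragraph{Pre-colored 1-WL test.}
The test \pre{R} starts from $R^0=R$ and computes
\[
R^{t+1}(G,v)=\bigl(R^t(G,v),\ \ms{R^t(G,w): w\text{ adjacent to }v}\bigr).
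\]
It \emph{distinguishes} two graphs if their histograms differ in some round $t$.
Ordinary 1-WL is the case of constant $R$. One test is \emph{strictly more
expressive} than another if it distinguishes every pair that the other does, and at
least one further pair.

\paragraph{$k$-WL test.}
For $s\in V(G)^k$, let $s[p\to w]$ be $s$ with its $p$-th entry replaced by $w$.
The initial color $C_k^0(G,s)$ records which pairs of positions hold equal vertices
and which hold adjacent vertices. The update is
\begin{equation}\label{eq:wl}
C_k^{t+1}(G,s)=\bigl(C_k^t(G,s),M_1,\dots,M_k\bigr),\qquad
M_p=\ms{C_k^t(G,s[p\to w]):w\in V(G)}.
\end{equation}
This is the convention of \cite{morris}, which \cite{feldman}
adopts.\footnote{The appendix of \cite{feldman} displays the update without its
first component. Our proofs remain valid if that component is deleted throughout.}

\paragraph{Diagonal coloring.}
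The coloring called $\Delta(k\text{-WL})$ in \cite{feldman} is
\[
\Delta_k(G,v)=\bigl(C_k^t(G,(v,\dots,v))\bigr)_{t\ge0}.
\]
Listing all rounds only saves us from naming a stopping time. When $k$-WL is run on
two graphs until their joint partition is stable, two diagonal tuples end with the
same color exactly when these sequences agree. All the colors above are preserved
by isomorphisms, provided $R$ is. In particular, \pre{\Delta_k} never distinguishes
isomorphic graphs.

\section{Expressive power of the diagonal pre-colorings}

Fix $k\ge2$ and let $I=\{0,\dots,k\}$. Let $X$ be the graph whose vertices are the
pairs $(i,S)$ with $i\in I$ and $S\subseteq I\setminus\{i\}$, where
\begin{equation}\label{eq:adj}
(i,S)\text{ is adjacent to }(j,T)\quad\text{if and only if}\quad
i\ne j\ \text{ and }\ (j\in S\Leftrightarrow i\in T).
\end{equation}
One may read $(i,S)$ as a proposal for the neighborhood of $i$ in a graph on $I$,
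and adjacency as agreement between two proposals.

The vertices with first coordinate $i$ form the \emph{block} $B_i$. It splits into
an even and an odd \emph{half} according to the parity of $|S|$. For
$U\subseteq I$, let $G_U$ be the subgraph of $X$ induced by the odd halves of the
blocks $B_i$ with $i\in U$ and the even halves of the other blocks.

For $i\ne j$, the \emph{flip} $\tau_{ij}$ is given by
\[
(i,S)\mapsto(i,S\mathbin\triangle\{j\}),\qquad
(j,T)\mapsto(j,T\mathbin\triangle\{i\}),
\]
and fixes all other vertices; here $\triangle$ is symmetric difference. It is an
automorphism of $X$: between $B_i$ and $B_j$ it negates both sides of the
equivalence in \eqref{eq:adj}, and elsewhere it changes neither side. It exchanges
the two halves of $B_i$, and those of $B_j$. Hence it maps $G_U$ isomorphically
onto $G_{U\triangle\{i,j\}}$.

\begin{theorem}\label{thm:same}
For every round $t$ and every $k$-tuple $s$ of vertices of $X$, the color
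$C_k^t(G_U,s)$ is the same in all the graphs $G_U$ that contain $s$.
\end{theorem}

\noindent Outline (details in Appendix~\ref{app:same}):
\begin{enumerate}
\item We split each multiset $M_p$ by blocks. In a block that holds one of the
$k-1$ retained entries, all these graphs use the same half.
\item In any other block the choice of half does not matter, because some flip
exchanges the halves and fixes the retained entries.
\end{enumerate}

\begin{theorem}\label{thm:pair}
\textup{(a)} The graphs $G_U$ are regular, with the same order and degree, and
$\Delta_k$ takes one common value on all their vertices.
\textup{(b)} Some $\Delta_{k+1}$ color occurs in $G_\emptyset$ but not in
$G_{\{0\}}$.
\end{theorem}

\noindent Outline (details in Appendix~\ref{app:pair}):
\begin{enumerate}
\item By Theorem~\ref{thm:same}, $\Delta_k$ is a function on $V(X)$. By symmetry it
is constant.
\item A $(k+1)$-clique in $G_U$ describes a graph on $I$ whose set of odd-degree
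vertices is $U$. So $G_\emptyset$ has such a clique and $G_{\{0\}}$ has none, which
$\Delta_{k+1}$ detects.
\end{enumerate}

\begin{theorem}[Feldman et al.\ {\cite[Theorem~3]{feldman}}]\label{thm:main}
For every $k\ge2$, the test \pre{\Delta_{k+1}} is strictly more expressive than
\pre{\Delta_k}.
\end{theorem}

\noindent Outline (details in Appendix~\ref{app:main}):
\begin{enumerate}
\item Forgetting the last position turns $(k+1)$-WL colors into $k$-WL colors, so
no power is lost.
\item By Theorem~\ref{thm:pair}, only \pre{\Delta_{k+1}} distinguishes
$G_\emptyset$ from $G_{\{0\}}$.
\end{enumerate}

\begin{example}\label{ex:two}
For $k=2$, both graphs are $2$-regular on six vertices and only $G_\emptyset$ has a
triangle. Thus $G_\emptyset$ consists of two triangles and $G_{\{0\}}$ is a hexagon
(cf.\ \cite[Example~3.3]{roberson}).
\end{example}

\section{Spectral pre-coloring}

\paragraph{Heat kernel colors.}
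Feldman et al.\ also propose a cheaper pre-coloring. Let $L$ be the graph Laplacian
and fix a nonempty finite set of times $\theta>0$. The color of $v$ lists the
diagonal entries $e^{-\theta L}(v,v)$, optionally followed by quantiles of the
other entries in row $v$. \emph{Spectral WL} is 1-WL with this equivariant
pre-coloring. The following result is not needed for Theorem~\ref{thm:main}, but
Example~\ref{ex:two} proves it for every choice of the parameters.

\begin{theorem}[Feldman et al.\ {\cite[Theorem~4]{feldman}}]\label{thm:spec}
Whichever times and quantiles are chosen, spectral WL distinguishes every pair of
graphs that 1-WL does, and at least one further pair.
\end{theorem}

The proof, in Appendix~\ref{app:spec}, compares the traces of two heat kernels.

\section{Related works}

We group earlier work by the part of the proof that it concerns.

\paragraph{Pre-colorings.}
Theorems~\ref{thm:main} and~\ref{thm:spec} are due to Feldman et al.\
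\cite{feldman}. The easy half of Theorem~\ref{thm:main} follows their plan: a finer
pre-coloring gives a test that is at least as strong (their Theorem~1), and
$\Delta_{k+1}$ refines $\Delta_k$ (for which they cite Rattan and Seppelt
\cite{rattan}). We reprove each fact by a one-line recursion. For strictness they
start from an unspecified pair that separates $k$-WL from $(k+1)$-WL. They must
therefore relate diagonal histograms to full histograms (their Theorem~2) and prove
that $\Delta_k$ is stable under 1-WL. Both steps disappear when $\Delta_k$ is
constant and the graphs are regular.

\paragraph{Parity constructions.}
The parity construction, and the idea of moving a parity defect by flips, come from
Cai, F\"urer and Immerman \cite{cfi}. Our $G_U$ and $\tau_{ij}$ are those of
Roberson \cite[Definition~3.1 and Lemma~3.2]{roberson} for the base graph
$K_{k+1}$. That the two graphs differ in their number of $(k+1)$-cliques is a
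special case of his Theorem~3.13. Exact separations between consecutive levels
appear in Otto's work \cite{otto}, and complete base graphs are used for such
separations in \cite{groheotto,sparse}. Chen, Flum and Liu \cite{chen} obtain them
with uncolored graphs on $O(k)$ vertices. More elaborate parity constructions have
recently given running time lower bounds for WL \cite{curticapean,openai}.

\paragraph{Proofs of indistinguishability.}
The usual proof translates WL into a pebble game \cite{cfi,hella} and then gives a
winning strategy. Dawar and Richerby \cite{dawar} derive the strategy from the
cops-and-robber game on the base graph. The closest argument to ours that we know
is Neuen's short version of this for Roberson's graphs \cite[Lemma~4.4]{neuen}. On
a complete base graph the robber's strategy becomes trivial. One still needs the
translation into the game, and an invariant involving two tuples, the position of
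the defect, and an isomorphism that is updated after each move. Our choice of a
spare block is the robber's move in that argument. Stating Theorem~\ref{thm:same}
inside the common graph $X$, and for all $U$ at once, removes the rest: the
invariant involves one tuple, and it is checked directly on the update rule.

\section{Discussion}

The infinite hierarchy of pre-colorings rests on two counting facts: $k-1$ vertices
miss at least two of $k+1$ blocks, and no graph has exactly one vertex of odd
degree. The proof also shows that one bit per vertex, recording membership in a
$(k+1)$-clique, separates a pair on which $\Delta_k$ is of no help.

Our graphs have $(k+1)2^{k-1}$ vertices. This is immaterial for
Theorem~\ref{thm:main}, which makes no claim about size, but it means that the
argument does not recover the linear lower bound on the WL dimension in \cite{cfi}.

\appendix
\section{Proofs}

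\subsection{Theorem 1 proof}\label{app:same}

\begin{proof}
We use induction on $t$.

\textbf{Base.} Every $G_U$ is an induced subgraph of $X$, so the equalities and
adjacencies within $s$ do not depend on $U$.

\textbf{Step.} By the induction hypothesis, each $k$-tuple $s$ that lies in some
$G_U$ has a well-defined color $c(s)$ in round $t$. Flips are isomorphisms between
the graphs $G_U$, so they preserve $c$. Fix $s$, a position $p$ and a block $B_i$.
By \eqref{eq:wl}, it suffices to show that
\[
\ms{c(s[p\to w]): w\in B_i\cap V(G_U)}
\]
is the same for all $G_U$ that contain $s$. Call the $k-1$ entries $s_q$ with
$q\ne p$ \emph{retained}.

If a retained entry lies in $B_i$, then all these graphs use the same half of
$B_i$, namely the half containing that entry, and we are done.

Otherwise, since the retained entries miss at least two of the $k+1$ blocks, they
also miss some $B_j$ with $j\ne i$. Then $\tau_{ij}$ fixes them, so
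\[
c(s[p\to w])=c(s[p\to\tau_{ij}(w)])\qquad\text{for all }w\in B_i\cap V(G_U).
\]
As $\tau_{ij}$ maps one half of $B_i$ bijectively onto the other, the two halves
give the same multiset.
\end{proof}

\subsection{Theorem 2 proof}\label{app:pair}

\begin{proof}
Write $v_i=(i,\emptyset)$.

(a) Each $G_U$ has $(k+1)2^{k-1}$ vertices. Fix a vertex $(i,S)$ of $G_U$ and
$j\ne i$. For a neighbor $(j,T)$ in $G_U$, rule \eqref{eq:adj} prescribes whether
$i\in T$, and the other $k-1\ge1$ membership choices are subject to one parity
condition. So there are $2^{k-2}$ such neighbors, and $G_U$ is $k2^{k-2}$-regular.

By Theorem~\ref{thm:same}, $\Delta_k(G_U,v)$ depends only on $v$, and this value is
preserved by flips. The flips $\tau_{ij}$ with $j\in S$ together take $(i,S)$ to
$v_i$. Finally, $v_0,\dots,v_k$ all have the same value, because every permutation
of $I$ induces an automorphism of $G_\emptyset$.

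(b) The vertices $v_0,\dots,v_k$ form a clique in $G_\emptyset$. A $(k+1)$-clique
in $G_{\{0\}}$ would consist of one vertex $(i,S_i)$ from each block, with
$j\in S_i\Leftrightarrow i\in S_j$. The sets $S_i$ would then be the neighborhoods
of a graph on $I$ in which only $0$ has odd degree. By the handshake lemma, there
is no such clique.

Suppose that $\Delta_{k+1}(G_\emptyset,v_0)=\Delta_{k+1}(G_{\{0\}},u)$ for some
$u$. Then the $(k+1)$-tuples $(v_0,\dots,v_0)$ and $(u,\dots,u)$ have the same
color in round $k$. By \eqref{eq:wl}, if two tuples have the same color in round
$t+1$, then any replacement of an entry in the first can be matched by a
replacement in the second so that the new tuples have the same color in round $t$.
Apply this $k$ times, putting $v_1,\dots,v_k$ into positions $2,\dots,k+1$. We
obtain a tuple of $G_{\{0\}}$ with the same initial color as $(v_0,\dots,v_k)$.
This tuple is a $(k+1)$-clique, a contradiction.
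\end{proof}

\subsection{Theorem 3 proof}\label{app:main}

\begin{proof}
\textbf{No power is lost.} Let $f_0$ delete from an initial color of $(k+1)$-WL all
information about the last position, and put
\[
f_{t+1}(c,M_1,\dots,M_{k+1})=\bigl(f_t(c),f_t(M_1),\dots,f_t(M_k)\bigr).
\]
By \eqref{eq:wl} and induction, $f_t$ maps $C_{k+1}^t(G,(s_1,\dots,s_{k+1}))$ to
$C_k^t(G,(s_1,\dots,s_k))$. Hence $\Delta_{k+1}$ refines $\Delta_k$.

Likewise, for any colorings with $R=g_0\circ Q$, the functions
\begin{equation}\label{eq:mono}
g_{t+1}(c,M)=\bigl(g_t(c),g_t(M)\bigr)
\end{equation}
satisfy $R^t=g_t\circ Q^t$. Equal histograms of $Q^t$ therefore give equal
histograms of $R^t$. With $Q=\Delta_{k+1}$ and $R=\Delta_k$, this shows that
\pre{\Delta_{k+1}} distinguishes every pair that \pre{\Delta_k} does.

\textbf{Strictness.} By Theorem~\ref{thm:pair}(a), $G_\emptyset$ and $G_{\{0\}}$
are regular of the same degree, and \pre{\Delta_k} starts with one color on all
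their vertices. So there is one color on all their vertices in every round. The
graphs have the same order, hence \pre{\Delta_k} does not distinguish them. By
Theorem~\ref{thm:pair}(b), \pre{\Delta_{k+1}} distinguishes them in round $0$.
\end{proof}

\subsection{Theorem 4 proof}\label{app:spec}

\begin{proof}
The spectral coloring refines the constant one, so by \eqref{eq:mono} no power is
lost. The graphs of Example~\ref{ex:two} are $2$-regular on six vertices, so 1-WL
does not distinguish them. Their Laplacian spectra are $0,0,3,3,3,3$ and
$0,1,1,3,3,4$. With $x=e^{-\theta}\in(0,1)$, the traces of their heat kernels
differ by
\[
(2+4x^3)-(1+2x+2x^3+x^4)=(1-x)^3(1+x)>0.
\]
Hence their multisets of diagonal entries differ for every $\theta>0$, and spectral
WL distinguishes them in round $0$.
\end{proof}

\end{document}
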